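\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathcal T}
\newcommand{\V}{\mathcal V}
\newcommand{\Vhat}{\widehat{\mathcal V}_k^{\mathrm{DG}}}
\newcommand{\NN}{\mathrm{NN}}
\newcommand{\one}{\mathbf 1}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\numberwithin{equation}{section}

\title{Optimal Widths of Two-Hidden-Layer Networks for Exact Representation of Finite Element Functions on Uniform Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Jin, and Xu represent finite element functions of degree $k$ exactly by networks with $\mathrm{ReLU}^0$ and $\mathrm{ReLU}$ in the first hidden layer and $\mathrm{ReLU}^k$ in the second. Each of their second-layer neurons serves one element. We ask how many elements can share a neuron. On the Kuhn mesh of size $1/N$ in dimension $d\ge2$, with $k\ge1$ and $M=\binom{d+k}{d}$, we represent all continuous and discontinuous finite element functions pointwise whenever the widths satisfy $n_1\gtrsim N$, $n_1n_2\gtrsim MN^d$, and $n_2\gtrsim MN^{(d-1)/2}$. The first two conditions are necessary for all networks of this architecture. For $N\ge M$, the least number of neurons is therefore comparable to the square root of the number of degrees of freedom, and no additional depth improves this order. The third condition is necessary, up to a factor $N^\varepsilon$ and however wide the first layer is, when the second-layer neurons are themselves finite element functions. This follows from a rank bound with sharp exponent: halfspaces that avoid a subset of the unit cube by a margin $\delta$ span a space of dimension $O(\delta^{-(d+1)/2-\varepsilon})$ on it.
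\end{abstract}

\section{Introduction}

An exact representation of a finite element space by neural networks lets the networks inherit the approximation theory of that space. The strength of the resulting estimates depends on the depth and widths that the representation requires.

Depth is now well understood. Two hidden ReLU layers represent every continuous piecewise linear function \cite{brunck,zimmermann}. For higher degree or discontinuous functions, exact constructions with rectified powers and threshold units were given by He and Xu \cite{hexu} and Longo et al.\ \cite{longo}. Following a weak representation of Jin \cite{jin}, Hu, Jin, and Xu \cite{hjx} showed that two hidden layers suffice for every degree and dimension if thresholds are allowed in the first. Hu and Xu \cite{huxu} then classified the optimal depths with and without thresholds.

Less is known about width. Consider the Kuhn mesh $\T_N$ of the unit cube, which has $d!N^d$ elements, and let $M=\binom{d+k}{d}$. The networks of \cite{hjx} have widths of order $(N,MN^d)$, and the last hidden layer in \cite[Proposition~4.4]{huxu} has one neuron per degree of freedom. These orders are forced when only the output weights depend on the target. A remark in \cite[Section~3.1]{hjx} observes that target-dependent hidden weights reduce the count for $k=1$ from $d+1$ to two neurons per element. This suggests asking whether one neuron can serve many elements at once, and if so, how many.

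On an interval, He \cite{he} represents continuous piecewise linear functions with $n^2$ pieces by two ReLU layers of width $O(n)$; see also \cite{ddfhp}. A similar square-root count holds for interpolation at finitely many points \cite{yun}. Exact representation in higher dimensions meets a further obstacle. A first-layer hyperplane that separates two elements continues through the whole domain, and it destroys the polynomial on every other element that it cuts while the neuron is active.

Our answer is expressed by the three conditions
\begin{equation}\label{eq:region}
n_1\gtrsim N,\qquad n_1n_2\gtrsim MN^d,\qquad n_2\gtrsim MN^{(d-1)/2}
\end{equation}
on the two widths, with constants depending only on $d$.

\begin{enumerate}
\item \emph{Representation with shared neurons.}
Conditions \eqref{eq:region} suffice to represent every finite element function of degree $k\ge1$ at every point, with independently prescribed values on the mesh skeleton (Theorem~\ref{thm:upper}). One neuron carries independent data for up to about $N^{(d+1)/2}$ elements. Only the second-layer weights and biases depend on the target.

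\item \emph{The optimal number of neurons.}
The first two conditions are necessary, already for continuous functions (Theorem~\ref{thm:count}). For $N\ge M$, the least number of neurons is comparable to the square root of the dimension of the space. Deeper networks cannot lower this order (Corollary~\ref{cor:sqrt}).

\item \emph{The limit of sharing.}
Call a network \emph{mesh-fitted} if each second-layer neuron is a polynomial on each element. The networks of \cite{hjx} and those constructed here have this property. For mesh-fitted networks the third condition is necessary up to a factor $N^\varepsilon$, whatever the first-layer width (Theorem~\ref{thm:fitted}).
\end{enumerate}

Thus \eqref{eq:region} describes all possible widths of mesh-fitted networks, up to that factor. For example, on $2N^2$ triangles and at fixed degree, the widths $(N,N^2)$ can be replaced in order of magnitude by $(N,N)$ or by $(N^{3/2},N^{1/2})$. The results extend to uniform refinements of any simplicial mesh (Corollary~\ref{cor:refine}). We do not claim that the third condition is necessary for networks that are not mesh-fitted.

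The third result rests on a bound for the rank of point--halfspace incidence matrices with a margin (Theorem~\ref{thm:rank}). For $d=2$, that bound contains the incidence theorem that Cohen, Pohoata, and Zakharov \cite[Theorem~1.1]{cpz} proved in their work on Heilbronn's triangle problem. We follow their strategy of rescaling in phase space, choosing a scale from a Lipschitz branching function, and applying a high--low estimate. The main additional step extracts, from a matrix of large rank, a well-distributed family of nearly incident point--hyperplane pairs. We prove all the ingredients in every dimension.

Section~\ref{sec:pre} fixes the spaces and the network model. Section~\ref{sec:upper} gives the construction, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:end} some remaining questions. Two analytic lemmas are proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:pre}

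We assume $d\ge2$, $k\ge1$, and $N\ge2$, and set $M=\binom{d+k}{d}$. Constants in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on $d$ unless stated otherwise.

\subsection{Kuhn meshes and finite element spaces}

Let $\Sigma$ be the finite partition of $[0,1)^d$ according to the signs, in $\{-,0,+\}$, of all coordinates $y_i$ and all differences $y_i-y_l$. The relatively open subsimplices of the Kuhn mesh $\T_N$ are those sets $(z+\sigma)/N$, with $z\in\Z^d$ and $\sigma\in\Sigma$, that lie in $[0,1]^d$. The $d$-dimensional ones are its elements.

Following \cite{hjx}, let $\Vhat(\T_N)$ consist of the functions on $[0,1]^d$ that agree with a polynomial of degree at most $k$ on each relatively open subsimplex. Its continuous members form the Lagrange space $\V_k(\T_N)$. Since $k^d/d!\le M\le(k+1)^d$,
\begin{equation}\label{eq:dim}
\dim\V_k(\T_N)=(kN+1)^d\asymp MN^d.
\end{equation}
We prove upper bounds for the larger space and lower bounds for the smaller one. We also use \cite[Lemma~2]{hjx}, which states that the $M$ functions
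\begin{equation}\label{eq:basis}
(1+\beta\cdot y)^k,\qquad \beta\in\mathbb N_0^d,\quad \beta_1+\dots+\beta_d\le k,
\end{equation}
form a basis of the polynomials of degree at most $k$.

\subsection{Networks}

Let $\varrho_0(t)=\one_{\{t>0\}}$ and $\varrho_j(t)=\max\{t,0\}^j$ for $j\ge1$.

\begin{definition}[Networks and mesh-fitted networks]
A network in $\NN_d(k;n_1,n_2)$ computes a function
\begin{equation}\label{eq:net}
\sum_{j=1}^{n_2}c_j\varrho_k(g_j),\qquad
g_j\in\mathcal G=\operatorname{span}\{1,\ \varrho_0(l_i),\ \varrho_1(l_i):1\le i\le n_1\},
\end{equation}
where $l_1,\dots,l_{n_1}$ are affine functions on $\R^d$. It is mesh-fitted if every $\varrho_k(g_j)$ agrees almost everywhere with a polynomial on each element. A class of networks realizes a space if each member of the space agrees with some network of the class at every point of the closed domain.
\end{definition}

This is the architecture of \cite{hjx}. As shown there, it is contained in the class of ordinary multilayer perceptrons with activations $\varrho_0+\varrho_1$ and $\varrho_k$ and widths $(2n_1,n_2)$.

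By \emph{dimension counting} we mean the following fact. If $\R^m$ is covered by the images of finitely many polynomial maps on spaces of dimension at most $n$, then $n\ge m$. Otherwise each image would have measure zero.

\section{Exact representation with shared neurons}\label{sec:upper}

We divide the mesh cubes into residue classes, as is done for intervals in \cite{he}. Each class will be a union of widely spaced columns, so that many slightly tilted hyperplanes pass between its cubes.

\subsection{Sums of discrete ridge functions}

The first lemma shows that such hyperplanes carry enough information. It is a vector-valued relative of Katz's criterion in discrete tomography \cite{katz}. For $q\ge1$, let $\mathcal A_q=\{0,\dots,2q-1\}^{d-1}$. We write $i=(i_1,i')$ to separate the first coordinate of a vector.

\begin{lemma}[Ridge decomposition]\label{lem:ridge}
Let $I\subset\Z\times\{0,\dots,q-1\}^{d-1}$ be finite. Every map from $I$ to $\R^d$ has the form
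\[
i\mapsto\sum_{a\in\mathcal A_q}\varphi_a(i_1+a\cdot i')\,(1,a)
\]
for some functions $\varphi_a:\Z\to\R$.
\end{lemma}

\begin{proof}
Suppose that $c:I\to\R^d$ is orthogonal to all maps of this form, and extend it by zero. Fix $X>1$ and put $C_{i'}(X)=\sum_{i_1}c(i_1,i')X^{i_1}$. Testing with $\varphi_a(t)=X^t$ for one $a$ at a time gives
\begin{equation}\label{eq:ghost}
\sum_{i'}X^{a\cdot i'}\,(1,a)\cdot C_{i'}(X)=0\qquad\text{for all }a\in\mathcal A_q.
\end{equation}
The sequences $n\mapsto X^{jn}$ and $n\mapsto nX^{jn}$, $0\le j<q$, form a basis of the solutions of a linear recurrence of order $2q$. Hence they are linearly independent on $\{0,\dots,2q-1\}$, and their tensor products are linearly independent on $\mathcal A_q$. The functions $X^{a\cdot i'}$ and $a_lX^{a\cdot i'}$ in \eqref{eq:ghost} are distinct tensor products of this kind. Thus $C_{i'}(X)=0$ for all $i'$ and all $X>1$, and so $c=0$.
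\end{proof}

\subsection{One neuron for a class of subsimplices}

Dilate the domain to $[0,N]^d$. Let $s$ be an even positive integer, set $q=\lceil(N+1)/s\rceil$, and assume
\begin{equation}\label{eq:gap}
8dq\le s.
\end{equation}
This holds whenever $s\ge16d\sqrt N$. For $r\in\{0,1,2,3\}\times\{0,\dots,s-1\}^{d-1}$, define
\[
\Gamma_r=\{0,\dots,N\}^d\cap\bigl(r+4\Z\times(s\Z)^{d-1}\bigr).
\]
These $4s^{d-1}$ classes partition $\{0,\dots,N\}^d$. Each $z\in\Gamma_r$ equals $r+(4i_1,si')$ with $i'\in\{0,\dots,q-1\}^{d-1}$.

Put $\lambda_a(x)=x_1/4+a\cdot x'/s$. All classes use the same first layer, which consists of the affine functions
\begin{equation}\label{eq:first}
\lambda_a(x)-j/2,\qquad \pm(x_i-j),\qquad \pm(x_i-x_l-j),
\end{equation}
for $a\in\mathcal A_q$, coordinates $i\ne l$, and integers $|j|\le N+1$. There are $O(Nq^{d-1})$ of them. Let $\mathcal G$ be the corresponding space in \eqref{eq:net}.

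\begin{lemma}[Affine interpolation on a class]\label{lem:interp}
For any affine functions $A_z$, $z\in\Gamma_r$, there is $g\in\mathcal G$ with $g=A_z$ on $z+[0,1]^d$ for every $z\in\Gamma_r$.
\end{lemma}

\begin{proof}
Fix $a\in\mathcal A_q$. The function $\lambda_a$ maps the cube at $z=r+(4i_1,si')$ onto
\[
J_t=\lambda_a(r)+t+[0,\omega_a],\qquad t=i_1+a\cdot i',\qquad
\omega_a=\tfrac14+\tfrac1s\textstyle\sum_l a_l.
\]
By \eqref{eq:gap}, $\omega_a<1/2$. The intervals that occur therefore lie in $[0,(N+1)/2)$, and either all of them miss $\Z$ or all of them miss $\Z+1/2$. Consequently, for each of them some threshold $j/2$ in \eqref{eq:first} lies strictly between $J_{t-1}$ and $J_t$. The units $\varrho_0(\lambda_a-j/2)$ and $\varrho_1(\lambda_a-j/2)$ can add any affine function of $\lambda_a$ on $J_t$ without changing the lower intervals.

Proceeding in increasing order of $t$, we obtain, for any $\varphi_a,\psi_a:\Z\to\R$, a member of $\mathcal G$ that equals
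\[
\varphi_a(i_1+a\cdot i')\,\lambda_a(x)+\psi_a(i_1+a\cdot i')
\]
on the cube with index $i$. Sum these functions over $a$. Since $\nabla\lambda_a=\operatorname{diag}(1/4,1/s,\dots,1/s)(1,a)$, Lemma~\ref{lem:ridge} lets us choose the $\varphi_a$ so that the sum has gradient $\nabla A_z$ on every cube. The remaining error is constant on each cube. The first component of Lemma~\ref{lem:ridge} gives functions $\psi_a$ that remove it.
\end{proof}

We next switch the neuron off away from the chosen subsimplices. As in \cite{hjx}, this is done by counting binary tests.

\begin{lemma}[Localization to a class]\label{lem:local}
Let $\sigma\in\Sigma$, let $B\subset\R^d$ be bounded, and let $A_z$, $z\in\Gamma_r$, be affine functions with $A_z\ge0$ on $z+\sigma$. There is $f\in\mathcal G$ such that
\[
\varrho_k(f)=\sum_{z\in\Gamma_r}A_z^k\,\one_{z+\sigma}\qquad\text{on }B.
\]
\end{lemma}

\begin{proof}
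Let $E=\Gamma_r+\sigma$. For each of the linear forms $x_i$ and $x_i-x_l$, test whether its value at $x$ is among its values on $E$. These sets of values are finite unions of integers and intervals $(j,j+1)$ inside $[-N-1,N+1]$. The tests belong to $\mathcal G$, because
\[
\one_{\{t=j\}}=1-\varrho_0(t-j)-\varrho_0(j-t),\qquad
\one_{\{j<t<j+1\}}=\varrho_0(t-j)+\varrho_0(j+1-t)-1.
\]

Suppose that $x=z+y$ passes all tests, where $z\in\Z^d$ and $y\in[0,1)^d$. Since $\Gamma_r$ is a product set, the coordinate tests show that $z\in\Gamma_r$ and that each $y_i$ has the sign prescribed by $\sigma$. The parity of $z_i-z_l$ is constant on $\Gamma_r$, and $|y_i-y_l|<1$. The difference tests therefore show that $y_i-y_l$ also has the prescribed sign. Hence $x\in E$.

The number $\chi\in\mathcal G$ of failed tests thus vanishes on $E$ and is at least one elsewhere. With $g$ from Lemma~\ref{lem:interp}, take $f=g-\chi\sup_B|g|$.
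\end{proof}

\subsection{The trade-off between the widths}

\begin{theorem}[Sufficient widths]\label{thm:upper}
There is $C=C(d)$ such that, whenever
\[
n_1\ge CN,\qquad n_1n_2\ge CMN^d,\qquad n_2\ge CMN^{(d-1)/2},
\]
the mesh-fitted networks in $\NN_d(k;n_1,n_2)$ realize $\Vhat(\T_N)$. The first layer and the output weights do not depend on the target. The network can also be made to vanish on any given bounded set disjoint from $[0,1]^d$.
\end{theorem}

\begin{proof}
Let $s$ be the largest even integer with $8|\Sigma|Ms^{d-1}\le n_2$. If $C$ is large, then $s\ge16d\sqrt N$ and $s^{d-1}\gtrsim n_2/M$. Thus \eqref{eq:gap} holds, and the size of the first layer \eqref{eq:first} is
\[
O(Nq^{d-1})=O(N+N^d/s^{d-1})=O(N+MN^d/n_2)=O(n_1/C),
\]
which is at most $n_1$ for large $C$.

Work in dilated coordinates and extend the target $v$ by zero. For $z\in\{0,\dots,N\}^d$ and $\sigma\in\Sigma$, use \eqref{eq:basis} to write
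\[
v(x)=\sum_\beta\bigl(u^+_{z,\sigma,\beta}-u^-_{z,\sigma,\beta}\bigr)\bigl(1+\beta\cdot(x-z)\bigr)^k\quad\text{on }z+\sigma,
\qquad u^\pm_{z,\sigma,\beta}\ge0.
\]
For each $r$, $\sigma$, $\beta$, and sign, apply Lemma~\ref{lem:local} to
\[
A_z(x)=\bigl(u^\pm_{z,\sigma,\beta}\bigr)^{1/k}\bigl(1+\beta\cdot(x-z)\bigr),
\]
with $B$ containing the cube and the given bounded set. Give the resulting neuron the output weight $\pm1$. These $8|\Sigma|Ms^{d-1}\le n_2$ neurons are polynomials on every element, and their signed sum is $v$ on $B$.
\end{proof}

\begin{remark}[Role of the assumptions]
For $k=0$ no such saving is possible. The values of a network at one point per element then lie in finitely many subspaces of dimension at most $n_2$, so piecewise constants require $n_2\ge d!N^d$. Some mesh structure is also needed. For $k\ge1$ a network is continuous off its first-layer hyperplanes, so discontinuous targets require one unit for each hyperplane that supports an interior facet.
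\end{remark}

\section{Lower bounds on the widths}\label{sec:lower}

\subsection{Arbitrary networks}

\begin{theorem}[Necessary widths]\label{thm:count}
If $\NN_d(k;n_1,n_2)$ realizes $\V_k(\T_N)$, then $n_1\ge N-1$ and $(d+5)n_1n_2\ge(kN+1)^d$.
\end{theorem}

\begin{proof}
The network has $(d+1)n_1+(2n_1+2)n_2\le(d+5)n_1n_2$ parameters. Once the signs of all preactivations at the Lagrange nodes are fixed, its nodal values are polynomials in these parameters. Dimension counting gives the second inequality.

Let $x$ be an interior vertex at which no nonconstant $l_i$ vanishes. Near $x$, the network function $f$ is a linear combination of terms $\varrho_k(A)$ with $A$ affine. Hence
\[
D_xf(y)=\lim_{t\downarrow0}\frac{f(x+ty)-f(x-ty)}{t}
\]
is linear in $y$. For $k\ge2$ this follows from differentiability, and for $k=1$ from $\varrho_1(t)-\varrho_1(-t)=t$.

Now let $v\in\V_1(\T_N)$. The directions $y=e_1,e_2,e_1+e_2$ are edge directions, so for them $D_xv(y)=N(v(x+y/N)-v(x-y/N))$. Thus
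\[
v\mapsto D_xv(e_1+e_2)-D_xv(e_1)-D_xv(e_2)
\]
is a nonzero linear functional. Choose $v$ outside the kernels of these functionals for all interior vertices $x$. In a network representing $v$, all $(N-1)^d$ interior vertices lie on first-layer hyperplanes. A hyperplane contains at most $(N-1)^{d-1}$ of them, so $n_1\ge N-1$.
\end{proof}

\begin{corollary}[Optimal neuron count]\label{cor:sqrt}
Let $N\ge M$. For both $\V_k(\T_N)$ and $\Vhat(\T_N)$, the least value of $n_1+n_2$ for which $\NN_d(k;n_1,n_2)$ realizes the space is $\asymp(\dim\V_k(\T_N))^{1/2}$. The lower bound holds for feedforward architectures of every depth with piecewise polynomial activations, even with skip connections.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper} with $n_1=n_2=\lceil C\sqrt{MN^d}\,\rceil$ and use \eqref{eq:dim}. Conversely, a feedforward network with $W$ hidden neurons has at most $(W+1)(W+d+1)$ parameters, and dimension counting applies as before.
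\end{proof}

\begin{remark}[Approximation]
Fix $k$, an integer $1\le r\le k+1$, and $1\le p\le\infty$. The approximants in \cite[Corollary~16]{hjx} lie in $\V_k(\T_N)$ and have $W^{s,p}$ error of order $N^{s-r}$, $s=0,1$, for targets in $W^{r,p}$. With $n$ neurons in total, Corollary~\ref{cor:sqrt} improves the resulting rate from $n^{-(r-s)/d}$ to $n^{-2(r-s)/d}$. Such doubled exponents are known for deeper ReLU networks \cite{lu}.
\end{remark}

\subsection{The rank of halfspaces with a margin}

In Lemma~\ref{lem:interp}, hyperplanes that miss all cubes of a class produce arbitrary data on up to about $N^{(d+1)/2}$ cubes. We now show that no other choice of cubes and hyperplanes gives a larger exponent.

Write points as $p=(u,y)\in\R^{d-1}\times\R$ and nonvertical hyperplanes as $\ell=(a,b)\in\R^{d-1}\times\R$, and set
\[
\ell(u)=a\cdot u+b,\qquad \Delta(p,\ell)=y-\ell(u).
\]
Dyadic cubes are half-open. For a measure $\mu$, let $m_\mu(w)$ be the largest mass of a dyadic cube of side $w$. We need two lemmas, both proved in Appendix~\ref{app}. The first is a form of the high--low inequality of Roth \cite{roth} and Guth, Solomon, and Wang \cite{gsw}; compare \cite[Theorem~1.7]{cpz}.

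\begin{lemma}[Frequency estimate]\label{lem:freq}
Let $\mu,\nu$ be probability measures on $[0,1]^{d-1}\times\R$, and let $S(\xi)=\iint e^{2\pi i\xi\Delta(p,\ell)}\,d\mu(p)\,d\nu(\ell)$. For dyadic $w\le1$,
\[
\int_{1\le w|\xi|\le2}|S(\xi)|\,d\xi\lesssim\bigl(w^{-d-1}m_\mu(w)m_\nu(w)\bigr)^{1/2}.
\]
\end{lemma}

The second takes the place of the analysis of branching functions in \cite[Sections~5--6]{cpz}.

\begin{lemma}[Choice of scale]\label{lem:scale}
Let $c,\varepsilon_0,\theta>0$ and $D=\{z\in[0,\infty)^2:z_1+z_2\le c\}$. Let $G$ be Lipschitz on $D$, with $G(0)=0$ and $G(z)\ge\varepsilon_0(z_1+z_2)$. There exist $z\in D$ and $t>0$, with $|z|+t$ arbitrarily small, such that
\begin{align}
G(z+se_1)+G(z+se_2)-2G(z)&\ge-\theta t\qquad(0\le s\le c/2),\label{eq:L1}\\
G(z+te_1)+G(z+te_2)-G(z)-G(z+te_1+te_2)&\le\theta t.\label{eq:L2}
\end{align}
\end{lemma}

\begin{theorem}[Rank bound]\label{thm:rank}
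Let $\varepsilon>0$ and $0<\delta\le1$, and let $P\subset[0,1]^d$ be finite. Let $W_\delta(P)\subset\R^P$ be spanned by the indicators of all halfspaces whose boundaries have distance at least $\delta$ from $P$. Then
\[
\dim W_\delta(P)\le C(d,\varepsilon)\,\delta^{-(d+1)/2-\varepsilon}.
\]
\end{theorem}

\begin{proof}
Let $R(\delta)$ be the largest rank of a matrix $(\one_{\{\Delta(p,\ell)>0\}})_{p\in P,\,\ell\in L}$, where $P\subset[0,1)^{d-1}\times\R$ and $L\subset[0,1)^d$ are finite and $|\Delta|\ge\delta$ on $P\times L$.

After a symmetry of the unit cube, any hyperplane meeting it is a graph with $a\in[0,1]^{d-1}$ and $|b|\le d$. Scale by $(u,y)\mapsto(u/2,y/4)$ and split the range of $b$ into unit intervals. This bounds the dimension in the theorem by $1+O(R(\delta/4))$. Hyperplanes whose coefficients differ by at most $\delta/d$ give equal columns, so $R(\delta)\lesssim\delta^{-d}$. Since $R$ is monotone, it suffices to show that
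\[
\gamma=\limsup_{J\to\infty}J^{-1}\log_2R(2^{-J})
\]
is at most $(d+1)/2$.

Suppose that $\gamma>(d+1)/2$. Let $\delta=2^{-J}\to0$ along a sequence with $R(\delta)=\delta^{-\gamma+o(1)}$, and choose $P,L$ whose matrix is square, nonsingular, and of order $R(\delta)$. Write $A\lessapprox B$ for $A\le\delta^{-o(1)}B$, uniformly in the scales involved. By the definition of $\gamma$,
\begin{equation}\label{eq:apriori}
R(\delta/w)\lessapprox(w/\delta)^\gamma\qquad(\delta\le w\le1).
\end{equation}
We will contradict the margin condition $|\Delta|\ge\delta$.

\medskip\noindent\emph{Step 1: Tiles and rescaling.}
For dyadic $\lambda_1,\lambda_2\le1$, a \emph{tile of shape} $\lambda=(\lambda_1,\lambda_2)$ is a set
\[
\{(p,\ell):u\in U,\ a\in\Theta,\ \ell(u_U)\in I\}.
\]
Here $U,\Theta\subset[0,1)^{d-1}$ are dyadic cubes with sides $\lambda_1,\lambda_2$ and lower corners $u_U,a_\Theta$, and $I$ is a dyadic interval with length $\lambda_1\lambda_2$ and left endpoint $b_I$. The tiles of one shape partition the matrix into blocks. The change of variables
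\begin{equation}\label{eq:zoom}
\tilde u=\frac{u-u_U}{\lambda_1},\quad
\tilde y=\frac{y-b_I-a_\Theta\cdot(u-u_U)}{\lambda_1\lambda_2},\quad
\tilde a=\frac{a-a_\Theta}{\lambda_2},\quad
\tilde b=\frac{\ell(u_U)-b_I}{\lambda_1\lambda_2}
\end{equation}
divides $\Delta$ by $\lambda_1\lambda_2$. Hence each block has rank at most $R(\delta/(\lambda_1\lambda_2))$.

For $U'\subset U$ and $a\in\Theta$, we have $\ell(u_{U'})-\ell(u_U)=a_\Theta\cdot(u_{U'}-u_U)+O(\lambda_1\lambda_2)$. This gives two \emph{overlap bounds} for shapes with $\lambda'_i\le\lambda_i$. A tile of shape $\lambda'$ meets $O(1)$ tiles of shape $\lambda$. A tile of shape $\lambda$ meets $O\bigl((\lambda_1\lambda_2)^d/(\lambda_1'\lambda_2')^d\bigr)$ tiles of shape $\lambda'$.

Nonsingularity prevents concentration. For every dyadic cube $Q\subset\R^d$ of side $w\in[\delta,1]$,
\begin{equation}\label{eq:marg}
|P\cap Q|\lessapprox(w/\delta)^\gamma,\qquad |L\cap Q|\lessapprox(w/\delta)^\gamma.
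\end{equation}
Indeed, the columns in $L\cap Q$ are independent and form one tile of shape $(1,w)$. The rows in $P\cap Q$ are independent, and on them every column is constant except for the columns of $O(1)$ tiles of shape $(w,1)$. Now apply \eqref{eq:apriori}.

\medskip\noindent\emph{Step 2: Extracting nearly incident pairs.}
Let $c=1/d$, and let $\rho$ be the dyadic number in $(\delta^c/2,\delta^c]$. Call $(p,\ell)\in P\times L$ \emph{near} if the graph of $\ell$ meets the dyadic cube of side $\rho$ containing $p$. In that case $|\Delta(p,\ell)|\le d\rho$. Choose a maximal set $X$ of near pairs subject to two constraints:
\begin{itemize}
\item no two pairs share a point or a hyperplane;
\item each tile with $\lambda_1\lambda_2\ge\rho$ contains at most $R(\delta/(\lambda_1\lambda_2))$ pairs.
\end{itemize}
Call such a tile \emph{full} if equality holds. By maximality, the matrix is covered by the rows and columns used in $X$, the full tiles, and the blocks
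\[
(P\cap Q)\times\{\ell\in L:\text{the graph of $\ell$ misses }Q\},
\]
where $Q$ is a dyadic cube of side $\rho$.

Blocks of the last kind have rank at most one. Only $O(\rho^{-d})$ of them are nonempty, because points with $y\notin[0,d)$ give constant rows and there is at most one such row. The full tiles of one shape are disjoint, so their ranks sum to at most $|X|$. There are $O(J^2)$ shapes. The ranks of all the covering blocks therefore sum to $O(\delta^{-1}+J^2|X|)$.

The blocks may overlap, but any two of their row sets are nested or disjoint. List the blocks in order of decreasing number of rows. From each, delete the columns of all earlier blocks whose row sets contain its own. Every entry then remains in exactly one block, namely the first that contained it, and no rank has increased. Hence $R(\delta)\lesssim\delta^{-1}+J^2|X|$. Since $\gamma>1$,
\begin{equation}\label{eq:large}
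|X|\gtrapprox\delta^{-\gamma}.
\end{equation}

\medskip\noindent\emph{Step 3: The branching function.}
Index the shape $(\delta^{z_1},\delta^{z_2})$ by $z$, and let $D$ be the triangle of Lemma~\ref{lem:scale}. First consider the $O(J^{2/3})$ shapes $z\in D$ for which $Jz_1$ and $Jz_2$ are multiples of $\lceil J^{2/3}\rceil$. For each pair in $X$ and each of these shapes, record $\lfloor\log_2|X\cap T|\rfloor$, where $T$ is the tile containing the pair. There are $O(J)^{O(J^{2/3})}=\delta^{-o(1)}$ possible records. Let $X'$ consist of the pairs with the most common record, so that $|X'|\gtrapprox|X|$.

Let $n(z)$ be the number of tiles of shape $z$ that meet $X'$. The numbers of pairs of $X$ in these tiles agree up to a factor two, so each is at most $2|X|/n(z)$. By the overlap bounds, $J^{-1}\log_2n(z)$ is uniformly Lipschitz up to an additive $o(1)$. Along a subsequence it converges uniformly to a Lipschitz function $F$ on $D$ with $F(0)=0$.

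Replace $X$ by $X'$, which preserves \eqref{eq:large}. Applying the overlap bounds once more, we find for every dyadic shape $z\in D$ that
\begin{equation}\label{eq:branch}
X\text{ meets }\lessapprox\delta^{-F(z)}\text{ tiles of shape }z,\quad
\text{each containing }\lessapprox\delta^{F(z)}|X|\text{ pairs}.
\end{equation}
By the tile constraint and \eqref{eq:apriori}, $|X|\lessapprox\delta^{-F(z)}\delta^{\gamma(z_1+z_2-1)}$. With \eqref{eq:large}, this gives $F(z)\ge\gamma(z_1+z_2)$.

\medskip\noindent\emph{Step 4: Choosing a tile.}
Fix $\beta\in(0,1)$ with $\gamma':=(d+1)/2+\beta<\gamma$, and put $\theta=\beta/2$. Apply Lemma~\ref{lem:scale} to $G(z)=F(z)-\gamma'(z_1+z_2)$. Take $z$ and $t$ so small that
\[
z_1+z_2<c/2,\qquad t<c/4,\qquad F(z)\le(\gamma-\gamma')c/2.
\]
They do not depend on $\delta$. Powers of $\delta$ are rounded to dyadic numbers below, at the cost of bounded factors. Set
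\[
f_i(s)=F(z+se_i)-F(z),\qquad f_{12}=F(z+te_1+te_2)-F(z).
\]

Among the occupied tiles of shape $z$, consider those with at least half the average number of pairs. They contain at least half of $X$, so by \eqref{eq:branch} there are $\gtrapprox\delta^{-F(z)}$ of them. Each occupied tile of shape $z+te_i$ meets $O(1)$ of them. By averaging, one of them meets $\lessapprox\delta^{-f_i(t)}$ occupied tiles of shape $z+te_i$ for both $i=1,2$.

Let $Y$ be the set of pairs of $X$ in this tile, so $|Y|\gtrapprox\delta^{F(z)}|X|$. From now on use the coordinates \eqref{eq:zoom} of this tile. Let $\mu$ and $\nu$ be the distributions of the point and the hyperplane of a uniformly random pair in $Y$. Then
\begin{equation}\label{eq:Y}
|\Delta|\ge\delta\ \text{ on }\operatorname{supp}\mu\times\operatorname{supp}\nu,
\qquad |\Delta|\lesssim\delta^{c/2}\ \text{ on }Y.
\end{equation}

Let $w=\delta^s$ with $0\le s\le c/2$. A dyadic $w$-cube of hyperplanes corresponds to one tile of shape $z+se_2$. By the second bound in \eqref{eq:Y}, the pairs of $Y$ whose points lie in one $w$-cube belong to $O(1)$ tiles of shape $z+se_1$. Conversely, the points of the pairs of $Y$ in one such tile lie in $O(1)$ cubes. Hence $m_\mu(w)\lessapprox\delta^{f_1(s)}$ and $m_\nu(w)\lessapprox\delta^{f_2(s)}$.

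For $c/2\le s\le1$, we use instead that the preimage of a $w$-cube under \eqref{eq:zoom} has diameter $O(w)$. No point or hyperplane is repeated in $Y$, so \eqref{eq:marg} and \eqref{eq:large} show that both masses are $\lessapprox\delta^{\gamma s-F(z)}\le w^{\gamma'}$. Put $w_0=\delta^t$. Using \eqref{eq:L1} in the first range, we obtain
\begin{equation}\label{eq:frost}
m_\mu(w)\,m_\nu(w)\lessapprox w_0^{-\theta}\,w^{d+1+2\beta}\qquad(\delta\le w\le1).
\end{equation}

\medskip\noindent\emph{Step 5: Incidences at the scale $w_0$.}
Let $K_1$ and $K_2$ be the numbers of dyadic $w_0$-cubes of positive mass for $\mu$ and $\nu$. By the choice of the tile, $K_i\lessapprox\delta^{-f_i(t)}$. For two such cubes $Q,Q'$, let $\pi(Q,Q')$ be the proportion of $Y$ lying in $Q\times Q'$. For these pairs, $u$ and $a$ lie in fixed $w_0$-cubes, and the value of $\ell$ at the corner of the first lies in an interval of length $O(w_0)$. They therefore belong to $O(1/w_0)$ tiles of shape $z+te_1+te_2$, and so $\pi(Q,Q')\lessapprox\delta^{f_{12}}/w_0$.

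At least half of $Y$ lies in products $Q\times Q'$ with $\mu(Q)\ge1/(4K_1)$ and $\nu(Q')\ge1/(4K_2)$. Thus at least $1/(2\max\pi)$ such products meet $Y$. On each of them $|\Delta|\le C_1w_0$ for a constant $C_1\ge1$, by \eqref{eq:Y}. It follows from \eqref{eq:L2} that
\begin{equation}\label{eq:initial}
(\mu\times\nu)\{|\Delta|\le C_1w_0\}\ge\frac1{32K_1K_2\max\pi}
\gtrapprox w_0\,\delta^{f_1(t)+f_2(t)-f_{12}}\gtrapprox w_0^{1+\theta}.
\end{equation}

\medskip\noindent\emph{Step 6: Passing to the scale $\delta$.}
Fix a smooth even function $\eta\ge0$ that is supported in $[-1,1]$, positive on $[-1/2,1/2]$, and has integral one. Define
\[
B(h)=\iint h^{-1}\eta(\Delta/h)\,d\mu\,d\nu=\int\widehat\eta(h\xi)S(\xi)\,d\xi.
\]
Then $B(\delta)=0$ by \eqref{eq:Y}, whereas $B(2C_1w_0)\gtrapprox w_0^\theta$ by \eqref{eq:initial}. To compare the two, note that
\[
|\widehat\eta(2C_1w_0\xi)-\widehat\eta(\delta\xi)|\lesssim\min\{(w_0\xi)^2,\ 1,\ |\delta\xi|^{-d-1}\}.
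\]
Lemma~\ref{lem:freq}, \eqref{eq:frost}, and the monotonicity of $m_\mu$ and $m_\nu$ give, for dyadic $\Xi\ge1$,
\[
\int_{\Xi\le|\xi|\le2\Xi}|S(\xi)|\,d\xi\lessapprox w_0^{-\theta/2}
\begin{cases}\Xi^{-\beta},&\Xi\le1/\delta,\\ \delta^\beta(\delta\Xi)^{(d+1)/2},&\Xi>1/\delta.\end{cases}
\]
The frequencies $|\xi|\le1$ contribute $O(w_0^2)$ to $B(2C_1w_0)-B(\delta)$. Summing over $\Xi$ yields
\[
w_0^{\beta/2}=w_0^\theta\lessapprox B(2C_1w_0)-B(\delta)\lessapprox w_0^{\beta-\theta/2}=w_0^{3\beta/4}.
\]
This is impossible, because $w_0=\delta^t$ with $t>0$ fixed.
\end{proof}

The exponent is sharp. In Lemma~\ref{lem:interp} with $s\asymp\sqrt N$, constants are interpolated by threshold units alone, and their hyperplanes miss all the cubes. After scaling, the centers of the cubes give rank $\asymp N^{(d+1)/2}$ with margin $\asymp1/N$.

\subsection{Mesh-fitted networks and uniform refinements}

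\begin{theorem}[Necessary second-layer width]\label{thm:fitted}
Suppose that every function in $\V_k(\T_N)$ is represented by a mesh-fitted network with $n_2$ second-layer neurons and any number of first-layer units. Then, for every $\varepsilon>0$,
\[
n_2\ge c(d,\varepsilon)\,M N^{(d-1)/2-\varepsilon},\qquad c(d,\varepsilon)>0.
\]
\end{theorem}

\begin{proof}
Inside each element fix $d+1$ open balls of radius $\delta\asymp1/N$ such that no hyperplane meets all of them. Small balls around affinely independent interior points have this property, and all elements are congruent.

Let $\varrho_k(g)$ be a second-layer neuron, and let $\tau$ be an element on which its polynomial is nonzero. On some open subset of $\tau$, the function $g$ equals a positive affine function $A$. The polynomial is therefore $A^k$, and $g=|A|$ almost everywhere on $\tau$. Select a ball in $\tau$ that misses $\{A=0\}$. On it, $g$ agrees almost everywhere with an affine function $A_\tau$, and the polynomial of the neuron on $\tau$ is $A_\tau^k$. Let $P$ be the set of centers selected for this neuron.

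Outside finitely many hyperplanes we can write $g=A_0+\sum_iA_i\one_{H_i}$, where the $H_i$ are halfspaces with distinct boundaries, all $A_i$ are affine, and $A_i\ne0$ for $i\ge1$. Near a generic point of $\partial H_i$, the function $g$ is given by different affine functions on the two sides. Hence $\partial H_i$ misses every selected ball. Each of the $d+1$ coefficients of $A_\tau$, viewed as a function on $P$, thus belongs to $W_\delta(P)$.

There are finitely many possibilities for the sets $P_1,\dots,P_{n_2}$ of the $n_2$ neurons. For each possibility, the element polynomials of the network depend polynomially on $\sum_j\bigl(1+(d+1)\dim W_\delta(P_j)\bigr)$ real parameters, including the output weights. The nodal values of a continuous target are linear functions of its element polynomials. Dimension counting and Theorem~\ref{thm:rank} give
\[
(kN+1)^d\le C(d,\varepsilon)\,n_2\,N^{(d+1)/2+\varepsilon},
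\]
and \eqref{eq:dim} completes the proof.
\end{proof}

Finally, the domain need not be a cube. In the $N$-fold Freudenthal (edgewise) refinement of a conforming simplicial mesh, each closed coarse element carries an affine image of the restriction of $\T_N$ to $\{0\le x_1\le\dots\le x_d\le1\}$.

\begin{corollary}[Uniform refinements]\label{cor:refine}
Fix a conforming simplicial mesh of a bounded polyhedral domain, and let $N\ge2d$. The width bounds of Theorems~\ref{thm:upper}, \ref{thm:count}, and~\ref{thm:fitted} and Corollary~\ref{cor:sqrt} hold for its $N$-fold refinement, up to constants that may also depend on the coarse mesh.
\end{corollary}

\begin{proof}
The network class is invariant under affine changes of variables. For the upper bound, assign each subsimplex to one closed coarse element containing it, and split the target accordingly. Represent each part by Theorem~\ref{thm:upper}, so that it vanishes on the rest of the domain, and add the networks.

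For the lower bounds, let $N'=\lfloor N/d\rfloor$. The reference simplex contains the cube $\prod_{i=1}^d[(i-1)N'/N,\,iN'/N]$, which carries a copy of $\T_{N'}$. Every Lagrange function on this copy extends to the whole mesh through the nodal basis. Now restrict the networks to the copy.
\end{proof}

\section{Conclusion}\label{sec:end}

When the finite element data are stored in the second-layer weights, a uniform mesh can be handled with about the square root of the usual number of neurons. The representation remains exact at every point, and further depth does not reduce the order of this count. The two widths can be exchanged at constant product until the second reaches the order $MN^{(d-1)/2}$. For mesh-fitted networks this exponent cannot be lowered.

Three matters are not settled here: the removal of the factor $N^\varepsilon$, the possible widths below this threshold when neurons may break inside elements, and the size of the weights. On the last point, Lemma~\ref{lem:ridge} rests on a confluent Vandermonde system, and we prove no stability bound for it.

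\appendix
\section{Proofs of the analytic lemmas}\label{app}

\subsection{The frequency estimate}

The argument is in the spirit of the double large sieve \cite{bi}.

\begin{proof}[Proof of Lemma~\ref{lem:freq}]
Let $\mu_\xi$ be the projection of $e^{2\pi i\xi y}\mu$ to the variable $u$, and $\nu_\xi$ the projection of $e^{-2\pi i\xi b}\nu$ to the variable $a$. Let $\mathcal L$ be the differential operator on $\R^{d-1}$ with Fourier multiplier $(1+w^2|\zeta|^2)^d$. Put $f_\xi=\mathcal L^{-1}\mu_\xi$ and $g_\xi=\mathcal L^{-1}\nu_\xi$. If $\chi$ is a smooth cutoff equal to one on $[0,1]^{d-1}$, then
\[
S(\xi)=\iint\mathcal L_u\mathcal L_a\bigl[\chi(u)\chi(a)e^{-2\pi i\xi a\cdot u}\bigr]f_\xi(u)g_\xi(a)\,du\,da.
\]
Since $w\le1$ and $w|\xi|\le2$, the kernel is a sum of $O(1)$ terms $\chi_1(u)\chi_2(a)e^{-2\pi i\xi a\cdot u}$ with $\chi_1,\chi_2=O(1)$. For $1\le w|\xi|\le2$, Plancherel's theorem gives
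\[
|S(\xi)|\lesssim w^{(d-1)/2}\|f_\xi\|_2\|g_\xi\|_2.
\]
The Fourier transform of $(1+|\omega|^2)^{-2d}$ on $\R^d$ is bounded and rapidly decreasing. Hence
\begin{align*}
\int_{w|\xi|\le2}\|f_\xi\|_2^2\,d\xi
&\lesssim\int_{\R^d}\frac{|\widehat\mu(\omega)|^2}{(1+w^2|\omega|^2)^{2d}}\,d\omega\\
&\lesssim w^{-d}\iint\Bigl(1+\frac{|p-p'|}{w}\Bigr)^{-d-1}d\mu(p)\,d\mu(p')
\lesssim w^{-d}m_\mu(w).
\end{align*}
The same estimate holds for $g_\xi$ and $\nu$. The Cauchy--Schwarz inequality in $\xi$ finishes the proof.
\end{proof}

\subsection{The choice of scale}

We choose a nearly extremal subgradient and show that $G$ is almost affine at nearby points in a corresponding direction. This borrows the idea of maximizing derivatives from Preiss \cite{preiss}, and a penalization of the kind used for the mean value inequalities of Clarke and Ledyaev \cite{cl}.

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
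Let $L\ge\varepsilon_0$ be a Lipschitz constant of $G$, let $K=[0,\infty)^2$, and let $E_z(s)$ denote the left side of \eqref{eq:L1}. Fix an arbitrarily small $r_0\in(0,c/2)$ and put $V=\{z\in K:z_1+z_2<r_0\}$. Call $(z,\xi)\in V\times\R^2$ \emph{admissible} if
\begin{enumerate}
\item[(a)] $G(z+h)\ge G(z)+\xi\cdot h-o(|h|)$ as $h\to0$ in $K$;
\item[(b)] $\xi_1+\xi_2>0$;
\item[(c)] $E_z(s)>0$ for $0<s\le c/2$.
\end{enumerate}
The pair $(0,(\varepsilon_0,\varepsilon_0))$ is admissible, and (a) and (b) imply $|\xi_i|\le L$.

Set $\Lambda=L^2/\varepsilon_0$ and $C_0=1+27L/\varepsilon_0$, and fix $0<\alpha<\min\{1,\theta/(2C_0+2)\}$. Associate to $\xi$ the vector $v=\xi+(\Lambda,\Lambda)\in K$. Choose an admissible pair for which $|v|^2$ exceeds its supremum minus $\alpha^2$ and is at least its value at $(0,(\varepsilon_0,\varepsilon_0))$. Expanding the latter inequality gives $2\Lambda(\xi_1+\xi_2)\ge4\Lambda\varepsilon_0-2L^2$, that is, $\xi_1+\xi_2\ge\varepsilon_0$.

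By (a)--(c) and continuity, $E_z(s)\ge\kappa s$ on $[0,c/2]$ for some $\kappa>0$. Let $Z_0=|v|+2+9/\varepsilon_0$, choose $Z$ with $\kappa(Z-Z_0)>4LZ_0$, and let $K_Z=\{h\in K:|h|\le Z\}$. For all sufficiently small $r>0$, we have $z+rK_Z\subset V$ and
\[
H(h):=\frac{G(z+rh)-G(z)}r-\xi\cdot h\ge-\alpha^2\qquad(h\in K_Z).
\]
The function $H$ is $3L$-Lipschitz. Moreover, for $h\in K$ with $|h|\le Z_0$,
\begin{equation}\label{eq:far}
E_{z+rh}(s)\ge\kappa s-4LrZ_0>0\qquad\text{if }r(Z-Z_0)\le s\le c/2.
\end{equation}

We claim that
\begin{equation}\label{eq:flat}
H(v')\le C_0\alpha^2\qquad\text{for }v'\in\{v,\ v+\alpha e_1,\ v+\alpha e_2\}.
\end{equation}
The function $\psi(h)=(\alpha^4+\varepsilon_0^2|h|^2/9)^{1/2}-\alpha^2$ is smooth, nonnegative, and $(\varepsilon_0/3)$-Lipschitz. Let $(h_*,\vartheta_*)$ minimize
\[
H(h)+\psi(h-\vartheta v')-\alpha^2\vartheta\qquad\text{over }K_Z\times[0,1].
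\]
The value at $(0,0)$ is zero. Hence $H(h_*)\le\alpha^2$ and $|h_*-\vartheta_*v'|\le9\alpha^2/\varepsilon_0$, so $|h_*|\le Z_0$. If $\vartheta_*=1$, then \eqref{eq:flat} follows from the Lipschitz bound for $H$.

Suppose that $\vartheta_*<1$, and set $\zeta=-\nabla\psi(h_*-\vartheta_*v')$. Minimality in $\vartheta$ gives $\zeta\cdot v'\ge\alpha^2$. Minimality in $h$ gives, for $h\in K$ with $|h|\le Z-Z_0$,
\[
H(h_*+h)-H(h_*)\ge\psi(h_*-\vartheta_*v')-\psi(h_*-\vartheta_*v'+h).
\]
The right side equals $\zeta\cdot h+o(|h|)$ and is at least $-\varepsilon_0|h|/3$. Thus $(z+rh_*,\xi+\zeta)$ satisfies (a), and it satisfies (b) because $|\zeta|\le\varepsilon_0/3$. Also $E_{z+rh_*}(s)\ge\varepsilon_0s/3$ for $s\le r(Z-Z_0)$, which together with \eqref{eq:far} gives (c). This pair is therefore admissible. However,
\[
|v+\zeta|^2-|v|^2\ge2\alpha^2-2\alpha|\zeta|+|\zeta|^2\ge\alpha^2,
\]
which contradicts the choice of $(z,\xi)$. This proves \eqref{eq:flat}.

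We show that the point $z+rv\in V$ and the number $t=r\alpha$ have the required properties. The left side of \eqref{eq:L2} equals
\[
r\bigl[H(v+\alpha e_1)+H(v+\alpha e_2)-H(v)-H(v+\alpha e_1+\alpha e_2)\bigr]\le(2C_0+2)r\alpha^2\le\theta t.
\]
For $s\le r(Z-Z_0)$, the bounds $H\ge-\alpha^2$ and $H(v)\le C_0\alpha^2$ give
\[
E_{z+rv}(s)\ge\varepsilon_0s-(2C_0+2)r\alpha^2\ge-\theta t.
\]
Larger $s$ are covered by \eqref{eq:far}. Since $r_0$ and $r$ can be arbitrarily small, the lemma follows.
\end{proof}

\end{document}
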